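\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\Fin}{\mathit{Fin}}
\newcommand{\opU}{\mathbin{\mathbf{U}}}
\newcommand{\opX}{\mathbf{X}}
\newcommand{\opF}{\mathbf{F}}
\newcommand{\opG}{\mathbf{G}}

\title{B\"uchi Automata to Unions of Deterministic Automata\\ below Safra's Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinising a B\"uchi automaton with $n$ states costs $2^{\Theta(n\log n)}$
states in the worst case, even with Emerson-Lei acceptance. We show that this
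bound fails when the result may be given as a Boolean combination of
deterministic automata. Every B\"uchi automaton with $n$ states is equivalent to
a finite union of deterministic one-pair Rabin automata with
$2^{O(n\log\log n)}$ states each. This union has doubly exponentially many
members. A second construction has only $2^{O(n)}$ members and $n^{n/2+o(n)}$
states in total, about the square root of the worst-case size of a single
deterministic automaton. Conversely, there are B\"uchi automata for which every
Boolean combination has a member with $2^{n-4}$ states, and cosafety LTL formulas
for which it has a doubly exponential member. For limit-deterministic B\"uchi
automata we obtain the tight bound $2^{\Theta(n)}$.
\end{abstract}

\section{Introduction}

Reactive synthesis and probabilistic model checking rely on deterministic
$\omega$-automata, and these are expensive to obtain. Many translations
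therefore do not build the automaton in one piece. They express the property as
a Boolean combination of simpler properties and construct one deterministic
\emph{component} for each. M\"uller and Sickert \cite{MS17} developed this
approach for LTL, with an Emerson-Lei acceptance condition carrying the Boolean
structure. They proposed to look next for small deterministic automata with rich
acceptance conditions when the input is a non-deterministic B\"uchi automaton.

For a single automaton, no acceptance condition helps much in the worst case. Yan
\cite[Section~4]{Yan08} gives B\"uchi automata with $n$ states over a fixed
alphabet whose deterministic Muller automata need $\Omega((0.76n)^n)$ states. Over
a fixed alphabet, storing the last transition in the state costs a constant
factor, so the bound also holds for transition-based Emerson-Lei acceptance. It
thus applies to the product of the components, but it leaves the size of the
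components themselves open. By McNaughton's theorem \cite{McN66}, every
$\omega$-regular language is a Boolean combination of languages of deterministic
B\"uchi automata. How large do these automata have to be? To our knowledge, the
best general answer so far was to determinise the whole automaton and to take
one copy for each acceptance set.

In this work we show that the components can be much smaller than the whole. The
factor $\log n$ in the exponent of Safra's bound can be replaced by $\log\log n$.
With a different construction, even the sum of the sizes of all components is far
below Yan's bound.

\paragraph{Related Work.}
One line of research concerns a single deterministic automaton. Safra's
construction \cite{Saf88} has $2^{O(n\log n)}$ states. Schewe \cite{Sch09}
reduced this to about $(1.65n)^n$, and Colcombet and Zdanowski \cite{CZ09} proved
his construction optimal for transition-based Rabin acceptance.

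A second line decomposes the input. For LTL the decomposition follows the formula
\cite{MS17,EKS20}. John, Jantsch, Baier and Kl\"uppelholz \cite{JJBK21} split an
Emerson-Lei automaton along the disjunctive normal form of its acceptance
condition and determinise each part, at a cost of $2^{O(n(\log n+\log k))}$ states
per part for $k$ acceptance sets. Li, Turrini, Feng, Vardi and Zhang
\cite{LTFVZ22} treat the strongly connected components of a B\"uchi automaton
separately, with a Safra-style construction inside the non-deterministic accepting
ones. Neither method splits a strongly connected B\"uchi automaton. Chains of
co-B\"uchi automata \cite{ES22,Ehl26} are a canonical Boolean decomposition, but
their parts are history-deterministic. On finite words, decompositions into small
deterministic automata appear as parallel automata \cite{SS78} and in the study of
prime languages \cite{KM15}.

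We use several known ideas. All our components end with the breakpoint
construction \cite{MH84}, used as in limit-determinisation \cite{CY95}. The
counting in Lemma~\ref{lem:guess} is in the spirit of the existence proof for
universal traversal sequences \cite{AKLLR79}. Section~\ref{sec:enhanced} removes
layers from the run graph, as the rank analysis of Kupferman and Vardi
\cite{KV01} does from the opposite end. Our lower bound adapts the idea, familiar
from parallel automata \cite{SS78}, of fooling each component in a different part
of the word.

\paragraph{Contribution.}
We present two translations from B\"uchi automata to unions of deterministic
Rabin automata with one pair. The alphabet is arbitrary. We write $O(f)^n$ for
$(cf)^n$ with an absolute constant $c$.

\begin{center}
\begin{tabular}{llll}
\toprule
Input ($n$ states) & Components & States per component & \\
\midrule
B\"uchi & $1$ & $\Theta(n)^n$ & \cite{Sch09,Yan08}\\
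B\"uchi & $2^{2^{O(n)}}$ & $O(\log n)^n$ & Theorem~\ref{thm:width}\\
B\"uchi & $2^{O(n)}$ & $O\bigl(\sqrt{n\log^3 n}\bigr)^n$ & Theorem~\ref{thm:total}\\
limit-deterministic B\"uchi & $n^4$ & $9\cdot 7^n$ & Corollary~\ref{cor:ld}\\
\bottomrule
\end{tabular}
\end{center}

The first translation performs a binary search for a part of the run graph on
which the breakpoint construction succeeds. It stores $O(\log n)$ nested sets of
states, whereas a Safra tree can have $n$ nodes. It extends to non-deterministic
Emerson-Lei automata (Corollary~\ref{cor:el}). The second translation has
$n^{n/2+o(n)}$ states in total. Thus permitting a non-deterministic choice of the
initial state, and no other choice, already reduces the worst-case cost of
determinisation to about its square root or less.

We then prove lower bounds that hold for any number of components and any Boolean
combination (Theorem~\ref{thm:lower}). They match the upper bounds, up to a
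constant in the top exponent, for limit-deterministic automata and for LTL. For
general B\"uchi automata we do not close the gap between $2^{\Omega(n)}$ and
$2^{O(n\log\log n)}$. The improvements are asymptotic, and we report no
experiments.

\section{Preliminaries}

\subsection{Emerson-Lei Automata and Decompositions}

\begin{definition}[Emerson-Lei Automata]
A transition-based Emerson-Lei automaton (TELA) is a tuple
$\A=(Q,\Sigma,\Delta,I,\alpha)$ with transitions
$\Delta\subseteq Q\times\Sigma\times Q$ and initial states $I\subseteq Q$. The
condition $\alpha$ is a positive Boolean formula over atoms $\Inf(F)$ and
$\Fin(F)$, where the sets $F\subseteq\Delta$ are called acceptance sets. A run
satisfies $\Inf(F)$ if it takes transitions of $F$ infinitely often, and
$\Fin(F)$ otherwise. The automaton is deterministic if $|I|=1$ and $\Delta$ is a
total function $Q\times\Sigma\to Q$.
\end{definition}

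The language $L(\A)$ consists of the words $w=w[0]w[1]\cdots$ that have a run from
$I$ satisfying $\alpha$. The conditions $\Inf(F)$,
$\bigwedge_{j<k}\Inf(F_j)$ with $k\ge1$, and $\Fin(E)\wedge\Inf(F)$ are called
B\"uchi, generalised B\"uchi, and one-pair Rabin. The language of a deterministic
one-pair Rabin automaton is the difference of the languages of two deterministic
B\"uchi automata with the same states. A B\"uchi automaton is
\emph{limit-deterministic} if the targets of accepting transitions, and all
states reachable from them, have at most one successor for each letter.
Logarithms are binary.

\begin{definition}[Decomposition]
A decomposition of $L\subseteq\Sigma^\omega$ is a finite family of deterministic
TELA, its components, such that $L$ is a Boolean combination of their languages.
Its width is the largest number of states of a component, and its total size is
the sum of these numbers.
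\end{definition}

\subsection{Regions and Flows}

Fix a generalised B\"uchi automaton $\A$ with $n\ge2$ linearly ordered states and
acceptance sets $F_0,\dots,F_{k-1}$. For $X\subseteq Q$, let $X\cdot a$ be the set
of $a$-successors of $X$, and $X\cdot_j a$ the set of $a$-successors by
transitions of $F_j$. The following notions refer to a fixed word $w$.

A \emph{region} is a sequence $V=V(0),V(1),\dots$ of subsets of $Q$. We view it as
a graph with vertices $(q,t)$ for $q\in V(t)$, and with an edge from $(q,t)$ to
$(q',t+1)$ whenever $(q,w[t],q')\in\Delta$. Set operations on regions are
pointwise. We write $V\approx W$ and $V\sqsubseteq W$ if $V(t)=W(t)$, respectively
$V(t)\subseteq W(t)$, for all large $t$, and we put
\[\mu(V)=\liminf_{t\to\infty}|V(t)|.\]

\begin{definition}
A region $V$ is \emph{live} if it contains an infinite path, starting at any
time, that takes edges of every $F_j$ infinitely often. It is \emph{grounded} if
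$V(t+1)\subseteq V(t)\cdot w[t]$ for all large $t$. A region $S$ is a \emph{flow}
of $V$ if for all large $t$
\begin{equation}\label{eq:flow}
S(t+1)=(S(t)\cdot w[t])\cap V(t+1).
\end{equation}
The region $V$ is \emph{prime} if every flow $S$ of $V$ satisfies
$S\approx\emptyset$ or $S\approx V$.
\end{definition}

A set $X\subseteq V(t)$ \emph{generates} a flow of $V$: put $S(t)=X$ and apply
\eqref{eq:flow} from $t$ on. Sequences defined only from some time on are taken to
be empty before. Note that $\mu(V)\ge1$ if $V$ is live.

\begin{lemma}\label{lem:flow}
Let $S$ be a flow of $V$.
\begin{enumerate}
\item[(a)] $S$ is grounded, and every flow of $S$ is a flow of $V$. A grounded
region is a flow of itself.
\item[(b)] If $S'$ is a flow of $V$ with $S\sqsubseteq S'$ and $S\not\approx S'$,
then $S(t)\subsetneq S'(t)$ for all large $t$.
\item[(c)] If $W\sqsubseteq V$ is grounded, then so is $W\setminus S$.
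\item[(d)] If $V$ is live, then $S$ or $V\setminus S$ is live.
\item[(e)] If $T$ is a flow of $V\setminus S$, then $S\cup T$ is a flow of $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Equation \eqref{eq:flow} says that, at large times, every vertex of $S$ has a
predecessor in $S$ and no edge of $V$ leaves $S$. This gives (a). It also shows
that a predecessor of a vertex of $W\setminus S$ lies outside $S$, and that an
infinite path of $V$ eventually stays inside or outside $S$. This gives (c) and
(d). For (b), two solutions of \eqref{eq:flow} that agree once agree forever. For
(e), the successors of $S(t)$ in $V(t+1)$ form $S(t+1)$, and the successors of
$T(t)$ in $V(t+1)\setminus S(t+1)$ form $T(t+1)$.
\end{proof}

\section{Construction}\label{sec:construction}

Each component selects a region and runs the breakpoint construction inside it.
This is sound for every choice of the region. The work lies in showing that on
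each accepted word some small component selects a suitable one.

Consider the usual automaton for $\opF\opG a$. Its initial state $p$ loops on all
letters and has an $a$-transition to a state $q$ with an accepting $a$-loop. On
$a^\omega$ the reachable states are eventually $\{p,q\}$. No breakpoint occurs in
this region, because no path to $p$ takes an accepting transition. Its flow
$\{q\}$ is live and prime, and there every step is a breakpoint.

\subsection{Selectors and Breakpoints}

A \emph{selector} is a finite deterministic transition system over $\Sigma$ whose
states output subsets of $Q$, such that the output after a finite word contains
only states that $\A$ can reach on this word. Its outputs along $w$ form a region.
The subset automaton is a selector. Its region is grounded, and it is live if
$w\in L(\A)$.

\begin{definition}[Breakpoint Automaton]
Let $\M$ be a selector. The deterministic automaton $\D(\M)$ runs $\M$ and also
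stores a subset $B$ of its output and an index $j\in\mathbb{Z}_k$, initially
$\emptyset$ and $0$. When the letter $a$ changes the output from $X$ to $X'$, it
sets
\[B:=(B\cdot a\;\cup\;X\cdot_j a)\cap X'.\]
If now $B=X'$, the transition is \emph{good}, and it sets $B:=\emptyset$ and
$j:=j+1$. The transition is \emph{bad} if $X'=\emptyset$ or
$X'\not\subseteq X\cdot a$. The acceptance condition is
$\Fin(\text{bad})\wedge\Inf(\text{good})$.
\end{definition}

Call a region $V$ \emph{saturated} if for all $j$ and $t$ there is a time $s>t$
such that every vertex of $V$ at time $s$ is the end of a path in $V$ that starts
at a time $\ge t$ with an edge of $F_j$. A live prime region is saturated. Indeed,
its accepting path takes an edge of $F_j$ after time $t$. The flow generated by the
target of this edge contains the rest of the path, so it is eventually all of $V$.

\begin{lemma}\label{lem:break}
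We have $L(\D(\M))\subseteq L(\A)$ for every selector $\M$. If the region of $\M$
on $w$ is grounded, live and saturated, then $\D(\M)$ accepts $w$.
\end{lemma}

\begin{proof}
Let $V$ be the region of $\M$ on $w$. Suppose that $\D(\M)$ accepts, and let
$t_1<t_2<\cdots$ be the times reached by good transitions after the last bad one.
The sets $V(t_i)$ are non-empty. Every vertex at time $t_{i+1}$ is the end of a path
in $V$ that starts at a time $\ge t_i$ with an edge of $F_j$, where $j$ is the index
stored at time $t_i$. As no bad transition occurs, this path extends backwards to
time $t_i$. By K\"onig's lemma some infinite concatenation of such paths exists. It
visits every $F_j$ infinitely often and starts in a reachable state, so
$w\in L(\A)$.

If $V$ is grounded and live, only finitely many transitions are bad. Suppose that
no good transition occurs from time $t$ on, and let $j$ be the final index. Then $B$
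contains the ends of all paths in $V$ that start at a time $\ge t$ with an edge of
$F_j$. If $V$ is saturated, this forces another good transition.
\end{proof}

\subsection{Guessing a Flow}

Following a flow takes only one set of states, but the flow must first be found.
A randomised machine could guess a set and guess again whenever its size leaves a
prescribed range. We read the guesses from a fixed cyclic table instead. The
prefix of the word decides which entry is read at which time, and it may do so
differently for different tables. The next lemma shows that it cannot mislead all
tables at once.

\begin{definition}[Guesser]
A guesser is given by an order $\nu\in\{1,\dots,n\}$, a range
$[x,y]\subseteq[0,\nu]$ with integer ends, a table
$\tau\colon\mathbb{Z}_K\to2^{\{1,\dots,\nu\}}$ with $K=8^\nu$, and a side,
\emph{inner} or \emph{outer}. It extends a selector by a subset $S$ of its output
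and a counter $i\in\mathbb{Z}_K$, initially $\emptyset$ and $0$. When the letter $a$
changes the output to $X'$, it sets $S:=(S\cdot a)\cap X'$. If then $|X'|=\nu$ and
$|S|\notin[x,y]$, it \emph{guesses}: $S$ becomes the set of elements of $X'$ whose
rank in $X'$ lies in $\tau(i)$, and $i:=i+1$. The extended selector outputs $S$ if
the side is inner, and $X'\setminus S$ otherwise.
\end{definition}

A guesser has no influence on the selector that it extends, and its side has no
influence on $S$. The \emph{sample times} of a region $V$ are the infinitely many
$t$ with $|V(t)|=\mu(V)$. A flow $S$ of $V$ \emph{fits} $[x,y]$ if
$x\le|S(t)|\le y$ at all large sample times of $V$.

\begin{lemma}\label{lem:guess}
Let $V$ be the region of a selector on $w$, let $\nu=\mu(V)\ge1$, and suppose that
some flow of $V$ fits $[x,y]$. Then there is a table for which the sets $S$ stored
by the guesser of order $\nu$ and range $[x,y]$ form a flow of $V$ that fits
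$[x,y]$.
\end{lemma}

\begin{proof}
Say that a table \emph{fails} if the guesser guesses infinitely often on $w$. Any
table that does not fail has the required property. Let $T$ be a flow that fits.
Fix a sample time $t_0$ from which on $T$ is contained in $V$, satisfies
\eqref{eq:flow}, and has its size in $[x,y]$ at sample times. If the guesser guesses
$T(t)$ at a time $t>t_0$, it follows $T$ and never guesses again.

Fix one of the $2^\nu K$ pairs $(S,i)$ with $S\subseteq V(t_0)$, and count the
failing tables for which the guesser stores $(S,i)$ at time $t_0$. Their next $K$
guesses read $\tau(i),\dots,\tau(i+K-1)$, which is the whole table. For
$0\le r<K$, the time $t$ at which $\tau(i+r)$ is read is determined by $S$ and
$\tau(i),\dots,\tau(i+r-1)$, because $w$ and $V$ are fixed. The entry $\tau(i+r)$
must differ from the set of ranks of $T(t)$, which leaves $2^\nu-1$ values. So there
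are at most $(2^\nu-1)^K$ such tables. The fraction of all $2^{\nu K}$ tables that
fail is therefore at most
\[2^\nu K\,(1-2^{-\nu})^K\le16^\nu e^{-4^\nu}<1,\]
where the last step uses $z^2<e^z$ for $z=4^\nu$.
\end{proof}

\subsection{Binary Search}

Lemma~\ref{lem:guess} does not let us choose which of the fitting flows is found.
We therefore take extremal ranges, for which every fitting flow is useful.

\begin{lemma}\label{lem:halve}
Suppose that the region $V$ of a selector on $w$ is grounded and live. Then one or
two guessers of order at most $\mu(V)$ extend it to a selector whose region $V'$
on $w$ is grounded and live, and is prime or satisfies $\mu(V')\le\mu(V)/2$.
\end{lemma}

\begin{proof}
All regions that we select are grounded by Lemma~\ref{lem:flow}(a,c). Let
$\nu=\mu(V)$ and $x=\lfloor\nu/2\rfloor+1$. Let $y$ be least such that some flow
of $V$ fits $[x,y]$. It exists because $V$ fits $[x,\nu]$. By
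Lemma~\ref{lem:guess}, some guesser finds a flow $S$ that fits $[x,y]$. We have
$\mu(V\setminus S)\le\nu-x<\nu/2$. So if $V\setminus S$ is live, we take the outer
side and are done.

Otherwise $S$ is live, and we take the inner side. We claim that
\begin{equation}\label{eq:small}
\mu(T)\le\nu/2\quad\text{for every flow $T\not\approx S$ of $S$.}
\end{equation}
By Lemma~\ref{lem:flow}(a,b), $T$ is a flow of $V$ with $|T(t)|\le y-1$ at all
large sample times of $V$. By the choice of $y$, we have $|T(t)|<x$ infinitely
often, which proves the claim.

Now let $\nu'=\mu(S)$, so that $1\le\nu'\le\nu$. For the rest of the proof, fitting
refers to the sample times of $S$. Let $z$ be greatest such that some flow of $S$
fits $[z,\nu'-1]$. It exists because the empty flow fits $[0,\nu'-1]$. By
Lemma~\ref{lem:guess}, a second guesser finds a flow $T$ of $S$ that fits
$[z,\nu'-1]$. In particular $T\not\approx S$. If $T$ is live, we select it and are
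done by \eqref{eq:small}.

Otherwise $S\setminus T$ is live, and we select it. Suppose that it has a flow $P$
with $P\not\approx\emptyset$ and $P\not\approx S\setminus T$. By
Lemma~\ref{lem:flow}(e,b), $T\cup P$ is a flow of $S$ that lies strictly between
$T$ and $S$ at all large times. It fits $[z+1,\nu'-1]$, contrary to the choice of
$z$. Hence $S\setminus T$ is prime.
\end{proof}

\begin{theorem}\label{thm:width}
The language of a generalised B\"uchi automaton with $n\ge2$ states and $k$
acceptance sets is the union of the languages of $2^{2^{O(n)}}$ deterministic
one-pair Rabin automata, each with at most
\[k\cdot2^{12n}\,(2\log n+5)^n=k\cdot2^{O(n\log\log n)}\]
states.
\end{theorem}

\begin{proof}
Let $r=\lfloor\log n\rfloor+1$. The components are the automata $\D(\M)$, where
$\M$ is the subset automaton extended successively by at most $2r$ guessers whose
orders sum to at most $4n$. There are $2^{2^{O(n)}}$ guessers, and hence
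$2^{2^{O(n)}}$ components. By Lemma~\ref{lem:break} they accept only words of
$L(\A)$.

Let $w\in L(\A)$. Start from the subset automaton and apply Lemma~\ref{lem:halve}
until the region is prime. Before application number $i=0,1,\dots$ we have
$1\le\mu(V)\le n/2^i$. So there are at most $r$ applications, and the orders sum to
at most $4n$. The final region is grounded, live and prime. Thus it is saturated,
and $\D(\M)$ accepts $w$.

It remains to count states. The outputs of the subset automaton and of the
guessers, followed by $B$, form a descending chain of at most $2r+2$ subsets of
$Q$. There are at most $(2r+3)^n$ such chains. Since the sides are fixed, the chain
determines the set $S$ of every guesser. The counters contribute a factor of at most
$8^{4n}$, and the index $j$ a factor of $k$.
\end{proof}

\begin{corollary}\label{cor:el}
The language of a non-deterministic TELA with $n$ states and $k\ge1$ acceptance
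sets is a finite union of languages of deterministic one-pair Rabin automata with
$k\cdot2^{O(n\log\log n)}$ states each.
\end{corollary}

\begin{proof}
We remove the $\Fin$ atoms in the standard way, see \cite{JJBK21}. Let $J$ be a
family of acceptance sets such that visiting exactly these infinitely often
satisfies the acceptance condition. Take two copies of the automaton, and let runs
move from the first to the second at any time. Delete from the second copy all
transitions that lie in an acceptance set outside $J$. Require infinitely many
visits to every set of $J$ in the second copy, or to the second copy itself if $J$
is empty. This is a generalised B\"uchi automaton with $2n$ states and at most $k$
acceptance sets. Apply Theorem~\ref{thm:width} and take the union over all $J$.
\end{proof}

\section{Enhanced Construction}\label{sec:enhanced}

The tables make the number of components doubly exponential. We now find flows
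with the help of the accepting transitions instead, so that $O(n)$ bits describe a
component. In this section $\A$ is a B\"uchi automaton, and we write $X\circ a$
for $X\cdot_0a$.

\subsection{Derivatives}

Let $V$ be a region. For a time $t$, let $U_t$ be the solution of
\begin{equation}\label{eq:feed}
U(s+1)=\bigl(U(s)\cdot w[s]\;\cup\;V(s)\circ w[s]\bigr)\cap V(s+1)
\end{equation}
with $U_t(t)=\emptyset$. It consists of the ends of the paths in $V$ that start at
a time $\ge t$ with an accepting edge. We have $U_{t'}\subseteq U_t$ for $t\le t'$.
Two solutions of \eqref{eq:feed} that agree once agree forever, so either
$U_{t'}\approx U_t$ or $\mu(U_{t'})<\mu(U_t)$. Hence there is a $t_1$ with
$U_t\approx U_{t_1}$ for all $t\ge t_1$. We put $U^V=U_{t_1}$.

For $t\ge t_1$, let $P_t$ be the flow of $V$ generated by $U^V(t)$ at time $t$. It
stays inside $U^V$, so $P_t(s)\subseteq P_{t'}(s)$ for $t\le t'\le s$. By the same
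argument there is a $t_2\ge t_1$ with $P_t\approx P_{t_2}$ for all $t\ge t_2$.

\begin{definition}[Derivative]
The derivative of $V$ is the flow $\partial V=P_{t_2}$. The thresholds of $V$ are
the numbers $u(V)=\limsup_s|U^V(s)|$ and $\ell(V)=\mu(\partial V)$.
\end{definition}

Up to $\approx$, the regions $\partial V\sqsubseteq U^V\sqsubseteq V$ depend only
on the $\approx$-class of $V$. In the example of Section~\ref{sec:construction},
the derivative of $\{p,q\}$ is $\{q\}$.

\begin{lemma}\label{lem:deriv}
\leavevmode
\begin{enumerate}
\item[(a)] If $V$ is live, then so is $\partial V$, and $1\le\ell(V)\le u(V)\le n$.
\item[(b)] If $V\sqsubseteq W$, then $\partial V\sqsubseteq\partial W$,
$u(V)\le u(W)$ and $\ell(V)\le\ell(W)$.
\item[(c)] If $V\sqsubseteq W$ and $T$ is a flow of $W$, then
$\partial(V\setminus T)\approx(\partial V)\setminus T$.
\item[(d)] If $\partial V\approx V$, then $V$ is saturated.
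\end{enumerate}
\end{lemma}

\begin{proof}
Take $t$ large, and then $t'$ large in terms of $t$. Up to $\approx$, the region
$\partial V$ consists of the ends of the paths in $V$ that start with an accepting
edge between the times $t$ and $t'$. An accepting path has such an edge, which
gives (a). This description and that of $U_t$ are monotone in $V$, which gives (b).
For (c), a path of $V$ that starts late cannot leave $T$, so it ends outside $T$ if
and only if it lies in $V\setminus T$. For (d), we have
$V\sqsubseteq U^V\sqsubseteq U_t$ for all $t$.
\end{proof}

Let $V$ be grounded. By Lemma~\ref{lem:flow}(a), all $\partial^jV$ are flows of
$V$. The \emph{height} $h(V)$ is the least $j$ with
$\partial^{j+1}V\approx\partial^jV$. By Lemma~\ref{lem:flow}(b), every earlier step
removes at least one state at all large times. Thus
\begin{equation}\label{eq:height}
h(V)\le\mu(V),\qquad\text{and}\qquad
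\mu(V\setminus\partial^jV)\ge j\quad\text{for }j\le h(V).
\end{equation}

\subsection{Computing Derivatives}

Given the two thresholds, a machine can recognise $U^V$ and $\partial V$ by their
sizes.

\begin{definition}[Filter and Ladder]
A \emph{filter} with thresholds $u,\ell\in\{1,\dots,n\}$ reads the word and an
input region $V$. It stores sets $P\subseteq U\subseteq V(s)$ and a phase in
$\{0,1,2\}$. It is \emph{fresh} if $P=U=\emptyset$ and the phase is $0$, and it
starts fresh. In each step it updates $U$ by \eqref{eq:feed} and $P$ by
\eqref{eq:flow}, and then applies the first applicable rule, if any:
\begin{enumerate}
\item If $|U|>u$, or if the phase is positive and $|P|<\ell$, it becomes fresh.
\item If the phase is $0$ and $|U|=u$, it sets $P:=U$ and enters phase $1$.
\item If the phase is $1$ and $|P|=\ell$, it enters phase $2$.
\end{enumerate}
Its output is $P$ in phase $2$ and $\emptyset$ otherwise. A \emph{ladder} of length
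$d$ is a sequence of $d$ filters, each reading the output of the previous one. It
is fresh if all its filters are. It is \emph{tuned} to a live region $V$ if its
filters have the thresholds of $V,\partial V,\dots,\partial^{d-1}V$.
\end{definition}

The $2d$ sets of a ladder form a descending chain inside its input. Whenever the
input is empty, the ladder is fresh.

\begin{lemma}\label{lem:ladder}
Consider a ladder of length $d$ that is tuned to a live region $V$.
\begin{enumerate}
\item[(a)] There is a time $t^*$ with the following property. If the ladder is
fresh at a time $t\ge t^*$ and reads $V$ from then on, it outputs $\emptyset$ for
finitely many steps and $\partial^dV(s)$ at all later times $s$.
\item[(b)] If its input is $\approx V$, then its output is $\approx\partial^dV$,
whatever its starting state and starting time.
\end{enumerate}
\end{lemma}

\begin{proof}
Let first $d=1$. Choose $t^*\ge t_2$ such that $|U^V(s)|\le u$ and
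$|\partial V(s)|\ge\ell$ for all $s\ge t^*$.

(a) The set $U$ follows $U_t$, which is contained in $U^V$ and eventually equals
it. So its size never exceeds $u$ and first reaches $u$ at some time $t'$, at which
$U=U^V(t')$. From then on $P$ follows $P_{t'}$, which contains $\partial V$ and
eventually equals it. So its size never drops below $\ell$, and rule 1 never
applies. Eventually rule 3 applies. At that time $P$ equals $\partial V$, and it
continues to do so.

(b) By the proof of (a), rule 1 applies only finitely often. Afterwards $U$ solves
\eqref{eq:feed}, so it contains $U_t$ for large $t$, and $U^V\sqsubseteq U$. As
$|U|\le u$, the two sets agree at the large times with $|U^V|=u$. Hence
$U\approx U^V$, and the phase is eventually positive. Then $P$ is a flow inside
$U^V$, so $P\sqsubseteq\partial V$. As $|P|\ge\ell$, the two sets agree at the large
times with $|\partial V|=\ell$. Hence $P\approx\partial V$, and phase 2 is reached.

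Both claims follow for all $d$ by induction. For (a), note that the last filter
stays fresh up to and including the first time at which its input is non-empty.
\end{proof}

\begin{corollary}\label{cor:ld}
The language of a limit-deterministic B\"uchi automaton with $n$ states is the
union of the languages of $n^4$ deterministic one-pair Rabin automata with at most
$9\cdot7^n$ states each.
\end{corollary}

\begin{proof}
Extend the subset automaton by each of the $n^4$ ladders of length $2$ and take the
breakpoint automata. A state consists of a chain of six sets and two phases. Let
$V$ be the region of the subset automaton on an accepted word. Every vertex of the
flow $\partial V$ has at most one successor. So the size of $\partial V$ is
eventually constant, and from then on it is a disjoint union of infinite paths. Up
to $\approx$, the region $\partial^2V$ consists of those paths that have infinitely
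many accepting edges, and so $\partial^3V\approx\partial^2V$. Now apply
Lemmas~\ref{lem:ladder}(b), \ref{lem:deriv}(a,d) and~\ref{lem:break}.
\end{proof}

\subsection{Discarding Ladders}

In general the height can be linear in $n$, and a ladder of that length is as
expensive as a Safra tree. We therefore run a short ladder until it produces a set,
keep this set, and discard the ladder. If the ladder was started too early, the set
need not follow a derivative. As in Section~\ref{sec:construction}, we arrange that
every set that is kept forever is useful.

Let $\lambda=\lceil\log(n+1)\rceil\ge2$, so that a threshold takes $\lambda$ bits,
and put
\[g=\bigl\lceil\sqrt{n/\lambda^3}\,\bigr\rceil,\qquad d=\lambda g,\qquad
m=\lambda^2.\]

\begin{definition}[Cutter]
A cutter extends a selector with output $D$. It also reads a \emph{reference}
$R\supseteq D$, which is the output of this selector or of one from which it was
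obtained by extensions. It is given by a ladder of length $d$ and a side. It is
either \emph{searching} and stores a state of the ladder, or \emph{holding} and
stores a set $S\subseteq D$. To \emph{restart} means to become searching with a
fresh ladder, which is also the initial state. On a letter $a$ that changes the
output to $D'$, it acts as follows.
\begin{enumerate}
\item If $D'=\emptyset$, it restarts.
\item Otherwise, if it is searching, it advances the ladder with input $R$. If the
ladder outputs $X\ne\emptyset$, it becomes holding with $S:=X\cap D'$.
\item Otherwise it sets $S:=(S\cdot a)\cap D'$, and restarts unless
$g\le|S|\le|D'|-g$.
\end{enumerate}
The extended selector outputs $\emptyset$ while searching. While holding, it
outputs $S$ or $D'\setminus S$ according to the side.
\end{definition}

The reference lets several consecutive cutters share their thresholds. This is
what keeps the number of components at $2^{O(n)}$.

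\begin{lemma}\label{lem:cut}
Suppose that on $w$ the region $D$ is grounded and live, that the ladder is tuned
to $R$, and that $\mu(\partial^dD)\ge g$ and $\mu(D\setminus\partial^dR)\ge g$.
Then for one of the two sides the new region $V$ is grounded and live, and
$\mu(V)\le\mu(D)-g$.
\end{lemma}

\begin{proof}
Since $D$ is live, rule 1 applies only finitely often. The region $\partial^dR$ is
live, so by Lemma~\ref{lem:ladder}(b) the cutter does not search forever. Suppose
that it restarts at a sufficiently large time. By Lemma~\ref{lem:ladder}(a), it
next becomes holding at a time $t$ with $S=\partial^dR(t)\cap D(t)$. Now
$\partial^dD\sqsubseteq\partial^dR$, the former is a flow of $D$, and the latter is
a flow of $R\supseteq D$. Hence
$\partial^dD(s)\subseteq S\subseteq\partial^dR(s)$ holds at time $s=t$ and is
preserved by the update in rule 3. By the hypotheses, the test in rule 3 then never
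fails.

So in every case the cutter is eventually holding forever. Its sets form a flow $S$
of $D$, and both $|S|$ and $|D\setminus S|$ are eventually at most $|D|-g$. By
Lemma~\ref{lem:flow}, both regions are grounded and one of them is live.
\end{proof}

\begin{theorem}\label{thm:total}
The language of a B\"uchi automaton with $n\ge2$ states is the union of the
languages of $2^{O(n)}$ deterministic one-pair Rabin automata of total size
\[O\Bigl(\sqrt{n\log^3n}\Bigr)^n=n^{n/2+o(n)}.\]
\end{theorem}

\begin{proof}
A \emph{tower} is a selector that consists of the subset automaton, at most $n/g$
cutters, and a final ladder of length $2d$. The cutters are divided into
consecutive \emph{rounds} of at most $m$ cutters. The cutters of a round have the
same thresholds, and their reference is the output that precedes the round. The
components are automata $\D(\M)$ for towers $\M$, so they accept only words of
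$L(\A)$.

\medskip\noindent\textbf{Size of a component.}
Fix which cutters are searching. All cutters after the first searching one have an
empty $D$ and therefore a fresh ladder, and in that case the final ladder is fresh
too. So only one ladder has to be recorded: that of the first searching cutter, or
the final ladder if no cutter is searching.

The outputs of the subset automaton and the cutters form a chain, which determines
the sets $S$. Label each $q\in Q$ with the number of these outputs that contain it
and the number of sets of the recorded ladder that contain it. At most $n/g+2$ labels
have second entry $0$. If the second entry is positive, then $q$ lies in the input
of the ladder. This leaves at most $m$ values for the first entry in the case of a
cutter, and one value in the case of the final ladder. So there are at most
$\max(2dm,4d)=2dm$ further labels. Counting also the modes of the cutters, the phases
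and the set $B$, the number of states is at most
\[2^{n/g}\cdot3^{2d}\cdot2^n\cdot(n/g+2+2dm)^n
=O\Bigl(\sqrt{n\log^3n}\Bigr)^n.\]

\noindent\textbf{A tower for each accepted word.}
Let $w\in L(\A)$. We build a tower while keeping its current region $D$ grounded
and live. Start with the subset automaton, open a round with $R=D$, and repeat the
following.
\begin{enumerate}
\item If $h(D)\le2d$, add the final ladder, tuned to $D$, and stop.
\item If the current round has $m$ cutters or $\mu(D\setminus\partial^dR)<g$, open
a new round with $R=D$.
\item Add a cutter tuned to $R$, with the side given by Lemma~\ref{lem:cut}.
\end{enumerate}
We check the hypotheses of Lemma~\ref{lem:cut}. Since $h(D)>2d$,
\eqref{eq:height} gives $\mu(\partial^dD)\ge h(\partial^dD)>d\ge g$. The inequality
$\mu(D\setminus\partial^dR)\ge g$ follows from \eqref{eq:height} if $R=D$, and from
step 2 otherwise. Each cutter lowers $\mu(D)$ by at least $g$, so we stop after at
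most $n/g$ cutters. By Lemma~\ref{lem:ladder}(b), the final region is
$V\approx\partial^{2d}D$. It is grounded and live, and $\partial V\approx V$. By
Lemmas~\ref{lem:deriv}(d) and~\ref{lem:break}, the component accepts $w$.

\medskip\noindent\textbf{Number of components.}
We encode each tower built in this way by $O(n)$ bits, and take as components all
towers that have such a code. The sides and the division into rounds take $O(n)$
bits, and the final ladder takes $4d\lambda=O(n)$ bits. It remains to encode the
thresholds of the rounds. Let $R_1\supseteq R_2\supseteq\cdots$ be their
references. All of them have height greater than $2d$. Call round $i\ge2$
\emph{cheap} if round $i-1$ has fewer than $m$ cutters.

At most $1+n/(gm)$ rounds are not cheap. Writing out their thresholds takes
$2d\lambda$ bits each, and at most $2d\lambda+2n$ bits together.

Let round $i$ be cheap, and put $T=\partial^dR_{i-1}$ and $X=R_i\setminus T$. By
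step 2 we have $\mu(X)<g$. By Lemma~\ref{lem:flow}(c) the region $X$ is grounded, so
$h(X)<g\le d$. With Lemma~\ref{lem:deriv}(b,c) we obtain
\[(\partial^gR_i)\setminus T\approx\partial^gX\approx\partial^dX
\approx(\partial^dR_i)\setminus T\approx\emptyset.\]
Therefore $\partial^gR_i\sqsubseteq\partial^dR_{i-1}\sqsubseteq\partial^dR_{i'}$
for all $i'<i$. List the regions $\partial^jR_i$, for cheap $i$ and $g\le j<d$, in
the lexicographic order of $(i,j)$. Each entry is live and has positive height, and
the next entry is eventually contained in its derivative. So $\mu$ strictly
decreases along the list, which thus has at most $n$ entries. By
Lemma~\ref{lem:deriv}(b), the thresholds of the entries form two non-increasing
sequences over $\{1,\dots,n\}$. Writing their differences in unary takes $O(n)$
bits.

The bound on the list also shows that there are at most $n/(d-g)\le2n/d$ cheap
rounds. The thresholds with $j<g$ take $2g\lambda=2d$ bits for each of them, and at
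most $4n$ bits together.
\end{proof}

\section{Succinctness}

We now bound what any decomposition can achieve. The argument turns a lower bound
for one deterministic automaton on finite words into a lower bound on the width,
however many components are used. For a regular language $H\subseteq\Gamma^*$ and
new letters $\$$ and $\#$, let $L_H$ be the set of $\omega$-words over
$\Gamma\cup\{\$,\#\}$ that have a factor in $\#(H\$)^+\#$.

\begin{lemma}\label{lem:lift}
If the minimal complete deterministic finite automaton for $H$ has $N\ge2$ states,
then every decomposition of $L_H$ has width at least $N$.
\end{lemma}

\begin{proof}
Suppose that all components $\D_1,\dots,\D_r$ have fewer than $N$ states. A
\emph{block} is a word in $(\Gamma^*\$)^+\#$. It is \emph{positive} if it lies in
$(H\$)^+\#$, and \emph{negative} otherwise. A word consisting of $\#$ and then
infinitely many blocks is in $L_H$ if and only if one of the blocks is positive.

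Consider the graph on the states of $\D_i$ that has an edge wherever a negative
block leads from one state to another. Treating the components in turn, we find a
word $v$, consisting of $\#$ and negative blocks, that takes every $\D_i$ into a
bottom strongly connected component $C_i$ of its graph. Let $E_i$ be the set of
transitions that $\D_i$ can use while reading a negative block from a state of
$C_i$. From any tuple of states in $C_1\times\dots\times C_r$ there is an infinite
sequence of negative blocks on which every $\D_i$ takes exactly the transitions of
$E_i$ infinitely often. To obtain it, go cyclically through all pairs $(i,e)$ with
$e\in E_i$, each time steering $\D_i$ through $e$.

We construct a positive block $b=x_1\$\cdots x_r\$\#$ such that $vb$ also takes
every $\D_i$ into $C_i$. Given $x_1,\dots,x_{i-1}$, let $p$ be the state of $\D_i$
after $vx_1\$\cdots x_{i-1}\$$. There are $x_i\in H$ and
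$x_i'\in\Gamma^*\setminus H$ that lead from $p$ to the same state. Otherwise
$\D_i$, started in $p$ and given suitable final states, would recognise $H$. Thus,
after $v$, the block $b$ takes $\D_i$ to the same state as the negative block
obtained by replacing $x_i$ with $x_i'$. This state lies in $C_i$.

Extend both $v$ and $vb$ by negative blocks as above. No component distinguishes
the two resulting words, but only the second is in $L_H$.
\end{proof}

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For every $n\ge5$ there is a limit-deterministic B\"uchi automaton with
$n$ states over four letters such that every decomposition of its language has
width at least $2^{n-4}$.
\item[(b)] For every $n\ge1$ there is a cosafety LTL formula of length $O(n)$ over
$n+3$ atomic propositions such that every decomposition of its language has width
at least $2^{2^n}$.
\end{enumerate}
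\end{theorem}

\begin{proof}
(a) The language $H=\{a,b\}^*a\{a,b\}^{n-5}$ needs $2^{n-4}$ deterministic states
and has a non-deterministic automaton with $n-3$ states. To recognise $L_H$, add an
initial state that loops on all letters and enters this automaton on $\#$. On $\$$,
the final state either returns to the start of the automaton or moves to a new
state, from which $\#$ leads to a sink. The loops on the sink are the only accepting
transitions. Lemma~\ref{lem:lift} applies.

(b) Use the propositions $p_1,\dots,p_n,q,\$,\#$, and let
$\Gamma=2^{\{p_1,\dots,p_n,q\}}$. Let $H$ consist of the words
$\sigma_1\cdots\sigma_j(\sigma\cup\{q\})$ in which no $\sigma_i$ contains $q$ and
$\sigma\in\{\sigma_1,\dots,\sigma_j\}$. Different sets
$\{\sigma_1,\dots,\sigma_j\}$ give different residuals, so $N\ge2^{2^n}$. With
$\rho=\neg q\wedge\neg\$\wedge\neg\#$, define
\begin{align*}
\chi&=\bigwedge_{i=1}^n\Bigl(\bigl(p_i\wedge(\rho\opU(q\wedge p_i))\bigr)\vee
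\bigl(\neg p_i\wedge(\rho\opU(q\wedge\neg p_i))\bigr)\Bigr),\\
\psi&=\rho\opU\bigl(\rho\wedge\chi\wedge(\rho\opU(q\wedge\opX\$))\bigr),\\
\varphi&=\opF\Bigl(\#\wedge\opX\bigl(\psi\wedge
((\neg\$\vee\opX\psi)\opU(\$\wedge\opX\#))\bigr)\Bigr).
\end{align*}
Over the subalphabet $\Gamma\cup\{\{\$\},\{\#\}\}$, the formula $\psi$ says that the
word has a prefix in $H\$$, and so $\varphi$ defines $L_H$. Restricting a
decomposition for $\varphi$ to this subalphabet gives one for $L_H$, and
Lemma~\ref{lem:lift} applies.
\end{proof}

Together with Corollary~\ref{cor:ld}, part (a) shows that for limit-deterministic
B\"uchi automata both the width and the total size are $2^{\Theta(n)}$ in the worst
case. Part (b) applies to every translation of LTL into a Boolean combination of
deterministic automata, such as the standard product construction of \cite{MS17}.
However the formula is rewritten and split, one component can be forced to be doubly
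exponential.

\section{Conclusion}

We showed that the $2^{\Theta(n\log n)}$ cost of B\"uchi determinisation is not
inherited by the parts of a Boolean decomposition. Components with
$2^{O(n\log\log n)}$ states suffice if doubly exponentially many are allowed, and
$n^{n/2+o(n)}$ states suffice in total. In both cases a union of automata with a
single Rabin pair is enough.

Two gaps remain. The worst-case width lies between $2^{n-4}$ and $O(\log n)^n$, and
we do not know whether the binary search can be avoided. The worst-case total size
lies between $2^{n-4}$ and $n^{n/2+o(n)}$, and we do not know whether it is
$2^{o(n\log n)}$. Both questions are tied to the number of components. Applying
Yan's bound to their product shows that width $O(\log n)^n$ requires
$\Omega(\log n/\log\log n)$ components in the worst case, which is far from the
number used in Theorem~\ref{thm:width}.

\end{document}
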